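\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\mT}{\mathcal T}
\newcommand{\mP}{\mathcal P}
\newcommand{\mK}{\mathcal K}
\newcommand{\mX}{\mathcal X}
\newcommand{\hl}{\widehat\ell}
\newcommand{\tx}{\widetilde x}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\dst}{\mathrm{dst}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Tracking Periodic Flows for Communicating Adversarial\\ Markov Decision Processes with Bandit Feedback}
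\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon Adversarial Markov Decision Processes (AMDPs), in which an agent follows a single trajectory, faces arbitrary losses, and sees only the losses it incurs. For communicating MDPs with a staying state and known stochastic transitions, \citet{dai} obtain $\Otil(T^{5/6})$ regret with a planning oracle and $\Otil(T^{2/3})$ regret in exponential time. They ask whether the first rate can be improved, whether the oracle can be removed, and whether unknown transitions can be handled. We answer all three questions with one algorithm. It runs in polynomial time, uses no oracle, and has $\Otil(T^{2/3})$ regret, which is optimal in $T$, even when the transition is unknown. It also competes with all randomized stationary policies. The key step is a fact about finite Markov chains that needs no mixing assumption: the marginals of any $S$-state chain are well approximated by mixtures of periodic flows whose total movement over $T$ steps is $O(S\log^2T)$. The same fact gives $\Otil(\sqrt T)$ regret in polynomial time under full information and known transitions.
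\end{abstract}

\section{Introduction}
Adversarial Markov Decision Processes (AMDPs), introduced by \citet{evendar}, model sequential decisions in which the dynamics are fixed but the losses change arbitrarily. Their episodic version is now well understood. In the infinite-horizon version the agent is never reset, and it is compared with the best stationary policy run from the first step.

Work on the infinite-horizon problem falls into two groups. The first assumes that every policy mixes quickly \citep{evendar,neu14}, so that a policy is summarized by its stationary distribution. The second considers \emph{communicating} MDPs \citep{arora,dekelhazan,ct,dai}. There, a policy may oscillate forever, or drift on a time scale comparable to the horizon $T$. Its loss depends on its whole sequence of state distributions, and no polynomial-time method is known for finding the best policy, even in hindsight.

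For stochastic transitions, existing algorithms in the second group therefore either enumerate all deterministic policies or call an oracle for this planning problem. With bandit feedback, the best results we know of are those of \citet{dai}. Their oracle-based Follow-the-Perturbed-Leader (FTPL) algorithm has regret $\Otil(T^{5/6})$, while the lower bound is $\widetilde\Omega(T^{2/3})$ \citep{dekel14}. Their algorithms also need to know the transition.

\begin{table}[t]
\centering
\caption{Results for communicating AMDPs with $S$ states, $A$ actions and diameter $D$. Here $\Delta=\Theta(D\min\{D,S\})$. All upper bounds for stochastic transitions use Assumption~\ref{as:stay}. Earlier upper bounds are quoted as in \citet{dai}.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|c|}\hline
Feedback&Transition&Algorithm&Regret&Time\\\hline
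Bandit&Deterministic&\citet{dekelhazan}&$\Otil(S^3AT^{2/3})$&Polynomial\\
&Known&\citet[Theorem 7]{dai}&$\Otil(A^{1/2}(SD)^{2/3}T^{5/6})$&Needs oracle\\
&Known&\citet[Theorem 8]{dai}&$\Otil((D^2S^2A)^{1/3}T^{2/3})$&$\Omega(A^S)$\\
&Known&\textbf{This work} (Theorem~\ref{thm:known})&$\Otil((\Delta S^2A)^{1/3}T^{2/3}+S^{3/2}\sqrt{AT})$&Polynomial\\
&Unknown&\textbf{This work} (Theorem~\ref{thm:unknown})&$\Otil((\Delta S^3A^2)^{1/3}T^{2/3}+S^2A\sqrt T)$&Polynomial\\
&Known&\citet{dekel14}&$\widetilde\Omega(S^{1/3}T^{2/3})$&(Lower bound)\\\hline
Full&Known&\citet{ct}&$\Otil(D^2\sqrt{ST})$&$\Omega(A^S)$\\
&Known&\textbf{This work} (Theorem~\ref{thm:full})&$\Otil(S\sqrt{(\Delta+S)T})$&Polynomial\\\hline
\end{tabular}}
\end{table}

We show that the planning problem never has to be solved. Our results are as follows (see Table~\ref{tab}).
\begin{enumerate}
\item We prove that every stationary policy is approximated by a slowly moving point in one polytope of polynomial size, the polytope of \emph{periodic flows} (Lemma~\ref{lem:main}). Tracking this point by Online Mirror Descent (OMD) gives $\Otil(T^{2/3})$ regret in polynomial time (Theorem~\ref{thm:known}). Besides improving the $T^{5/6}$ rate and removing the oracle, the leading term matches the exponential-time bound of \citet{dai} when $D\le S$ and improves it by $(D/S)^{1/3}$ otherwise. See Section~\ref{sec:known}.
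\item We keep the $\Otil(T^{2/3})$ rate and the polynomial running time when the transition is unknown (Theorem~\ref{thm:unknown}). We know of no earlier sublinear bound for this setting with stochastic transitions, at any computational cost. See Section~\ref{sec:unknown}.
\item With full information, we obtain $\Otil(\sqrt T)$ regret in polynomial time (Theorem~\ref{thm:full}). See Section~\ref{sec:full}.
\end{enumerate}

\subsection{Related Work}
\textbf{Infinite-Horizon AMDPs:} In a deterministic MDP, a deterministic policy ends up on a cycle. \citet{arora}, \citet{dekelhazan} and \citet{ct} use this to obtain efficient algorithms, and our polytope extends the phase-indexed cycle flows of \citet{arora}. For stochastic transitions, \citet{ct} introduce Assumption~\ref{as:stay} and a procedure that switches policies in $O(D^2)$ expected steps, on which our switching procedure is built. They also give an oracle-efficient full-information algorithm for initial distributions of full support. \citet{dai} combine their procedure with epochs to handle bandit feedback. \citet{moreno} study a reset-free problem with unknown dynamics, but with a restricted class of periodic policies.

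\textbf{Episodic AMDPs:} OMD over occupancy measures is due to \citet{zimin}, and its combination with confidence sets to \citet{rosenberg} and \citet{jin}. The minimax rate for unknown transitions was recently settled \citep{kulkarni,li,zhang}. These results rely on resets, which make the comparator's occupancy measure the same in every episode.

\textbf{Techniques:} We use fixed-share updates \citep{herbster,cesa}, implicit exploration \citep{kocak,neu15}, and optimistic planning \citep{jaksch}. Lemma~\ref{lem:split} uses entropy increments in the manner of \citet{benjamini}. Lemma~\ref{lem:eig} is an analogue, for approximate eigenvectors, of the restriction that \citet{dmitriev} found on eigenvalues of stochastic matrices near $1$. The link between such resolvent bounds and differences of powers is familiar from Ritt operators \citep{nagy}; we need a version that allows periodicity and is linear in $S$. Lemma~\ref{lem:chain} is a variant of known Hellinger chain rules \citep{jayram,foster}.

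\section{Preliminaries}
\textbf{General Notations:} Let $[n]=\{1,\dots,n\}$. The notation $\Otil(\cdot)$ omits factors polylogarithmic in $S$, $A$ and $T$. Products, logarithms and exponentials of vectors are entrywise. Running time counts arithmetic operations and evaluations of elementary functions.

\textbf{Infinite-Horizon AMDPs:} There are $S\ge2$ states, $A$ actions, a transition $\PP(\cdot\mid s,a)$ and an initial state $s^1$. An oblivious adversary fixes losses $\ell^t(s,a)\in[0,1]$ for $t\in[T]$. At time $t$ the agent sees $s^t$, plays $a^t$, observes $\ell^t(s^t,a^t)$, and moves to $s^{t+1}\sim\PP(\cdot\mid s^t,a^t)$. Under full information it observes all of $\ell^t$ instead.

For a stationary policy $\pi(a\mid s)$, let $\mu_\pi^t$ be the law of the state-action pair at time $t$ when $\pi$ is run from $s^1$. The regret is
\[
\mathcal R_T=\E\Big[\sum_{t=1}^T\ell^t(s^t,a^t)\Big]-\min_\pi\sum_{t=1}^T\ip{\mu_\pi^t,\ell^t}.
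\]
The minimum includes randomized policies, so $\mathcal R_T$ is at least the regret of \citet{dai}. Our assumptions are the same as theirs.

\begin{definition}[Communicating MDP]
The diameter $D$ is the maximum, over $s\ne s'$, of the least expected number of steps in which a policy reaches $s'$ from $s$. The MDP is communicating if $D<\infty$.
\end{definition}
\begin{assumption}\label{as:stay}
Some pair $(s^*,a^*)$ satisfies $\PP(s^*\mid s^*,a^*)=1$.
\end{assumption}
The agent knows $T$ and $D$ (an upper bound can replace $D$ throughout). Assumption~\ref{as:stay} cannot simply be dropped: without it, no bound depending only on $S,A,D,T$ is sublinear in $T$ (Proposition~\ref{prop:nec}). We set
\[
d=\lceil2D\rceil,\qquad L=3d,\qquad\rho=\frac1{8\min\{d,S\}},\qquad\Delta=\frac L\rho=\Theta(D\min\{D,S\}).
\]

\section{Flow Tracking for Communicating AMDPs}
We begin with a known transition, where the main difficulty already appears. To cover both cases, the algorithm is written in terms of sets $\mP_t(s,a)$ of candidate next-state distributions. For now, $\mP_t(s,a)=\{\PP(\cdot\mid s,a)\}$.

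\subsection{Known Transition}\label{sec:known}
Fix an epoch length $H$ with $S\le H\le T$. There are $J=\lfloor T/H\rfloor$ epochs $\mT_j=\{t_j,\dots,jH\}$, where $t_j=(j-1)H+1$. The agent plays arbitrarily after the last one.

\textbf{Periodic Flows:} Let $\mX$ be the set of tuples $(p,i,s,a,s')$ with a period $p\in[S]$ and a phase $i\in\mathbb Z_p$. A \emph{flow} is a probability vector $x$ on $\mX$ in which, for each $p$, all $p$ phases have equal mass. For a time $t$, put
\begin{gather*}
x_p^t(s,a,s')=p\,x(p,t\bmod p,s,a,s'),\qquad x^t(s,a)=\sum_{p,s'}x_p^t(s,a,s'),\\
\src_p^t(s)=\sum_{a,s'}x_p^t(s,a,s'),\qquad\dst_p^t(s')=\sum_{s,a}x_p^t(s,a,s').
\end{gather*}
Each $x^t$ is a distribution over state-action pairs. Flow conservation may fail, by an amount that we call the \emph{defect}:
\[
\mathrm{def}(x)=\sum_{p=1}^S\frac1p\sum_{t=1}^p\|\dst_p^t-\src_p^{t+1}\|_1 .
\]
Given a tolerance $\varepsilon$, let $\mK(\mP)$ be the set of flows with $\mathrm{def}(x)\le\varepsilon$ in which every $x(p,i,s,a,\cdot)$ is a nonnegative multiple of a member of $\mP(s,a)$. When $\mP$ is given by entrywise intervals, this polytope is described by polynomially many variables and linear constraints. It is nonempty, because a stationary distribution of any policy under any transition in $\mP$ gives a flow of period $1$ and defect $0$. We write $\mK(\PP)$ when $\mP$ contains only $\PP$.

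\textbf{The Guide:} In epoch $j$, a flow $x$ defines a virtual trajectory that we call the \emph{guide}. First draw a period $p$ and a state $y^{t_j}$ with joint probability $\src_p^{t_j}(y^{t_j})$. Then, for each $t\in\mT_j$:
\begin{enumerate}
\item draw an action $b^t$ from the conditional law $x_p^t(\cdot\mid y^t)$;
\item draw a state $z^t$ from the conditional law $x_p^t(\cdot\mid y^t,b^t)$;
\item draw $y^{t+1}$ given $z^t$ from a maximal coupling of $\dst_p^t$ and $\src_p^{t+1}$, both normalized.\footnote{With an unknown transition, the algorithm may supply a state $z^t$ outside the support of $\dst_p^t$. In that case $y^{t+1}$ is drawn from the normalized $\src_p^{t+1}$.}
\end{enumerate}
The guide \emph{jumps} if $y^{t+1}\ne z^t$. By induction on $t$, and since $\lceil H/p\rceil\le2H/p$,
\begin{equation}\label{eq:guide}
(y^t,b^t)\sim x^t,\qquad\E[\text{number of jumps}]=\frac12\sum_{t\in\mT_j}\sum_p\|\dst_p^t-\src_p^{t+1}\|_1\le H\varepsilon.
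\end{equation}

The agent is either \emph{attached} to the guide or \emph{detached}. An attached agent has $s^t=y^t$ and plays $b^t$, and its real next state serves as $z^t$. A detached agent makes \emph{attempts} to meet the guide. An attempt starting at time $t$ has one of two forms.
\begin{itemize}
\item If $d\le S$, simulate the guide up to $y^{t+L}$ and then play $L$ steps. The attempt succeeds if $s^{t+L}=y^{t+L}$.
\item If $d>S$, simulate one step of the guide per real step, independently of the real transition. Stop with success at the first $\tau\in(t,t+L]$ with $s^\tau=y^\tau$. Otherwise fail at time $t+L$.
\end{itemize}
In both forms the agent maximizes the success probability by dynamic programming over at most $S^2$ states and $L$ stages. When an attempt ends, the guide has been drawn exactly up to the current time.

\textbf{The Update:} Let $I^t$ indicate that the agent is attached at step $t$. With $x_j$ the flow of epoch $j$, define
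\begin{equation}\label{eq:est}
\hl^t(s,a)=\frac{I^t\,\mathbf 1[(s^t,a^t)=(s,a)]\,\ell^t(s,a)}{x_j^t(s,a)+\gamma},\qquad
g_j(p,i,s,a,s')=p\sum_{\substack{t\in\mT_j\\t\equiv i\ (\mathrm{mod}\ p)}}\hl^t(s,a),
\end{equation}
where $0/0=0$. Every flow $x$ satisfies $\ip{x,g_j}=\sum_{t\in\mT_j}\ip{x^t,\hl^t}$. Algorithm~\ref{alg} runs fixed-share OMD on the vectors $g_j$. Its projection objective is $1$-strongly convex in $\ell_1$, so any feasible point with objective error at most $\alpha^2/2$ is a valid $x_j$. The ellipsoid method finds one in polynomial time.

\begin{algorithm}[t]
\caption{Flow Tracking for Communicating AMDPs with Bandit Feedback}\label{alg}
\begin{algorithmic}[1]
\Require Epoch length $H$, learning rate $\eta$, tolerance $\varepsilon$, implicit exploration $\gamma\ge0$.
\State Let $\alpha=1/(|\mX|T)$ and let $\tx_1$ be uniform on $\mX$.
\For{$j=1,\dots,J$}
\State Let $x_j^\circ$ minimize $\ip{x,\ln(x/\tx_j)}$ over $\mK(\mP_{t_j})$. Compute $x_j\in\mK(\mP_{t_j})$ with $\|x_j-x_j^\circ\|_\infty\le\alpha$.
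\State Start a guide for $x_j$ and become detached.
\While{the current time $t$ lies in $\mT_j$}
\If{attached}
\State Draw and play $b^t$, set $z^t=s^{t+1}$, and draw $y^{t+1}$. Become detached if the guide jumps.
\ElsIf{$t+L\in\mT_j$}
\State Make an attempt. Become attached if it succeeds.
\Else
\State Play arbitrarily and simulate the guide until the epoch ends. \Comment{Idle steps}
\EndIf
\EndWhile
\State Compute $g_j$ from \eqref{eq:est} and set $\tx_{j+1}=x_je^{-\eta g_j}+\alpha$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Analysis Sketch:} Take $\varepsilon=1/H$. The guide jumps at most once per epoch on average, and each attempt succeeds with probability at least $\rho$. Detached steps therefore cost $O(\Delta T/H)$. The regret of OMD against flows $u_1,\dots,u_J$ of path length $C$ is $\Otil((1+C)/\eta+\eta HSAT)$.

The difficulty is to find flows that represent $\pi$ and have a short path. No single flow will do, because $\mu_\pi^t$ may keep drifting until time $T$. Following the cycles of a sample trajectory will not do either, because they may change $\Omega(T)$ times. Our main lemma shows that a path of length $\Otil(S)$ always exists.

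\begin{lemma}[Periodic Approximation]\label{lem:main}
Let $S\le H\le T$ and $0<\varepsilon\le1/H$. For every MDP and stationary policy $\pi$, there are $u_1,\dots,u_J\in\mK(\PP)$ such that
\[
\sum_{j=1}^J\sum_{t\in\mT_j}\|u_j^t-\mu_\pi^t\|_1=\Otil\Big(\frac S\varepsilon+S^{3/2}\sqrt T\Big),\qquad
\sum_{j=1}^{J-1}\|u_{j+1}-u_j\|_1=O(S\log^2T).
\]
\end{lemma}

The proof (Appendix~\ref{app:approx}) has two steps. A martingale argument first splits the state distribution at time $n$ into $S$ nonnegative parts. Running the $p$-th part for $p$ steps changes the parts by $\Otil(\sqrt{S/n})$ in total. This alone would only give a path length of order $\sqrt T$. We then average each part over a short window. A Fourier argument shows that, $k$ periods later, the averaged part moves by only an $\Otil(S/k)$ fraction of its mass per period. These movements sum to $\Otil(S)$. Balancing $\eta$ and $H$ gives our first theorem, proved in Appendix~\ref{app:bandit}.

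\begin{theorem}\label{thm:known}
Consider a communicating AMDP satisfying Assumption~\ref{as:stay}, with bandit feedback and a known transition. Let $H=\max\{S,\lceil(\Delta^2T/(S^2A))^{1/3}\rceil\}$, $\eta=1/\sqrt{AHT}$, $\varepsilon=1/H$ and $\gamma=0$. Then Algorithm~\ref{alg} runs in $\mathrm{poly}(S,A,T)$ time and
\[
\mathcal R_T=\Otil\big((\Delta S^2A)^{1/3}T^{2/3}+S^{3/2}\sqrt{AT}\big).
\]
\end{theorem}

The exponent $2/3$ is optimal. The lower bound of \citet{dekel14} applies to the MDP in which action $i$ leads to state $i$, and this MDP has $D=1$ and satisfies Assumption~\ref{as:stay}. Also, the FTPL bound of \citet{dai} is below $T$ only if $T\ge A^3(SD)^4$. Throughout that range, both of our terms are at most their bound, up to constants and logarithms.

\subsection{Unknown Transition}\label{sec:unknown}
Changing $\PP$ by $1/T$ can change $\mu_\pi^T$ by a constant, so the agent cannot hope to estimate the comparator's marginals. Fortunately, Algorithm~\ref{alg} never uses them. It needs the transition only over one epoch at a time.

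Let $N_t(s,a)$ count the plays of $(s,a)$ before time $t$, and let $\overline P_t(\cdot\mid s,a)$ be the empirical next-state law (uniform if there is no sample). With $\iota=\ln(2S^2AT^2)$, let $\mP_t(s,a)$ consist of the distributions $P$ such that
\begin{equation}\label{eq:conf}
\Big|\sqrt{P(s')}-\sqrt{\overline P_t(s'\mid s,a)}\Big|\le\sqrt{\frac{\iota}{\max\{1,N_t(s,a)\}}}\qquad\text{for all }s'.
\end{equation}
We make two further changes. First, an attempt starting at time $t$ plans optimistically: each step of its dynamic program also maximizes over the next-state law in $\mP_t(s,a)$. The agent thus need not know $(s^*,a^*)$. Second, we take $\gamma>0$, since real transitions now distort the law of the guide. We measure this distortion in squared Hellinger distance, whose expected sum over all epochs is only $\Otil(S^2A)$.

\begin{theorem}\label{thm:unknown}
Consider a communicating AMDP satisfying Assumption~\ref{as:stay}, with bandit feedback and an unknown transition. Let $H=\max\{S,\lceil(\Delta^2T/(S^3A^2))^{1/3}\rceil\}$, $\eta=1/\sqrt{AHT}$, $\varepsilon=1/H$ and $\gamma=\sqrt{SH/T}$. Then Algorithm~\ref{alg} with the sets \eqref{eq:conf} runs in $\mathrm{poly}(S,A,T)$ time and
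\[
\mathcal R_T=\Otil\big((\Delta S^3A^2)^{1/3}T^{2/3}+S^2A\sqrt T\big).
\]
\end{theorem}

\section{Flow Tracking for Communicating AMDPs with Full Information}\label{sec:full}
Restarting the guide in each epoch serves only to explore. With full information we set $\hl^t=\ell^t$, compute $x_j$ deterministically, and keep one guide throughout.

At time $t=t_{j+1}$, the pair $(p,y^t)$ has the law $\src_p^t(y)$ of $x_j$. We move it to the corresponding law of $x_{j+1}$ by a maximal coupling. If the pair changes, this counts as a jump and the agent becomes detached. Otherwise the agent keeps its status. Such jumps are rare because OMD is stable (Appendix~\ref{app:full}).

\begin{theorem}\label{thm:full}
Consider a communicating AMDP satisfying Assumption~\ref{as:stay}, with full information and a known transition. With $H=\max\{S,\Delta\}$ and $\eta=\varepsilon=1/\sqrt{\Delta T}$, this variant runs in $\mathrm{poly}(S,A,T)$ time and has $\mathcal R_T=\Otil\big(S\sqrt{(\Delta+S)T}\big)$.
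\end{theorem}
The dependence on $S$ and $D$ is incomparable with that of \citet{ct}, whose algorithm takes exponential time.

\section{Conclusion}
A fixed policy in a slowly mixing MDP can be treated as a slowly moving point in a small polytope. This gives polynomial-time algorithms with the optimal dependence on $T$, and settles the three questions of \citet{dai} about the infinite-horizon setting.

The optimal dependence on $S$, $A$ and $D$ remains open. We also do not know whether the extra factor $(SA)^{1/3}$ for unknown transitions is necessary, or whether $\sqrt T$ regret is possible with full information and unknown transitions. Finally, our method is based on OMD, so it does not determine the best rate achievable by FTPL itself.

\newpage
\appendix
\begin{center}\LARGE Supplementary Materials\end{center}

\section{Notations}
\begin{itemize}
\item Measures on states are row vectors with the $\ell_1$ norm. Functions are column vectors with the $\ell_\infty$ norm. For a matrix, $\|M\|$ is the largest absolute row sum, which is the operator norm in both cases.
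\item $\E_j$ conditions on everything before the guide of epoch $j$ is started. The symbol $\sum_{j,t}$ stands for $\sum_{j=1}^J\sum_{t\in\mT_j}$.
\item $\Hel^2(P,P')=\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2\le2$. This quantity does not increase when outcomes are merged. Since $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ pointwise,
\begin{equation}\label{eq:change}
\E_PF\le2\E_{P'}F+2\kappa\,\Hel^2(P,P')\qquad\text{whenever }0\le F\le\kappa.
\end{equation}
\end{itemize}

\section{Analysis of the Periodic Approximation (Lemma~\ref{lem:main})}\label{app:approx}
In this section, $P$ and $Q$ are arbitrary $S\times S$ stochastic matrices.

\subsection{Splitting by Period}
\begin{lemma}\label{lem:split}
For every distribution $\nu$ and integer $n\ge S$, there are nonnegative vectors $\nu_1,\dots,\nu_S$ with
\[
\sum_p\nu_p=\nu P^n,\qquad\sum_p\|\nu_p(P^p-I)\|_1\le8\sqrt{S\ln S/n}.
\]
\end{lemma}
\begin{proof}
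Let $X_0,\dots,X_n$ be the chain started from $\nu$, and let $M_k=P^{n-k}(X_k,\cdot)$. This is a martingale with values in the simplex. Writing $\mathrm{Ent}$ for Shannon entropy, the martingale property gives, for $k\le l$,
\[
\E\,\KL(M_l\|M_k)=\E\,\mathrm{Ent}(M_k)-\E\,\mathrm{Ent}(M_l).
\]
Over $\lfloor n/S\rfloor\ge n/(2S)$ consecutive blocks of length $S$, these terms sum to at most $\ln S$. By Pinsker's inequality, some deterministic $k\le n-S$ therefore has $\E\|M_{k+S}-M_k\|_1^2\le4S\ln S/n$. Doob's $L^2$ inequality for the submartingale $\|M_l-M_k\|_1$ gives
\[
\E\max_{k\le l\le k+S}\|M_l-M_k\|_1\le4\sqrt{S\ln S/n}.
\]

Let $\tau\le k+S$ be the first time at which $X_k,X_{k+1},\dots$ repeats a state, say $X_\tau=X_{\tau-\sigma}$ with $k\le\tau-\sigma<\tau$. Define $\nu_p=\E[M_\tau\mathbf 1[\sigma=p]]$. Optional stopping gives $\sum_p\nu_p=\nu P^n$. Since $X_\tau=X_{\tau-\sigma}$, we have $M_\tau P^\sigma=M_{\tau-\sigma}$. Hence
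\[
\sum_p\|\nu_p(P^p-I)\|_1\le\E\|M_{\tau-\sigma}-M_\tau\|_1\le8\sqrt{S\ln S/n}.\qedhere
\]
\end{proof}

\subsection{Bounding the Drift}
The next lemma says that a chain with few states cannot rotate slowly without also dissipating.
\begin{lemma}\label{lem:eig}
Let $f\in\mathbb C^S$ satisfy $\|f\|_\infty=1$ and $\|Qf-e^{\mathrm i\theta}f\|_\infty\le\epsilon$, where $0<|\theta|\le1/S$. Then $|\theta|\le24S\epsilon$.
\end{lemma}
\begin{proof}
Put $z=e^{\mathrm i\theta}$ and $n=\lceil2/|\theta|\rceil$. Run the chain $Q$ from a state $X_0$ with $|f(X_0)|=1$, and set $Y_k=z^{-k}f(X_k)$. The increments of $Y$ have conditional mean at most $\epsilon$ in modulus. Therefore $|\E f(X_n)-z^nf(X_0)|\le\epsilon n$. Next, sum the identity
\[
|Y_{k+1}-Y_k|^2=|Y_{k+1}|^2-|Y_k|^2-2\,\mathrm{Re}\big(\overline{Y_k}(Y_{k+1}-Y_k)\big).
\]
Since $|Y_k|\le1=|Y_0|$, the quantity $V=\sum_{k<n}|Y_{k+1}-Y_k|^2$ satisfies $\E V\le2\epsilon n$.

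Each step obeys $|f(X_{k+1})-f(X_k)|\le|Y_{k+1}-Y_k|+|\theta|$. Erasing loops from the trajectory leaves a path from $X_0$ to $X_n$ made of fewer than $S$ of its steps. Cauchy--Schwarz along this path gives $|f(X_n)-f(X_0)|\le\sqrt{SV}+S|\theta|$. Taking expectations,
\[
|z^n-1|\le\epsilon n+\sqrt{2S\epsilon n}+1.
\]
As $S\ge2$, we have $n|\theta|\in[2,2.5]$, so the left side is at least $2\sin1>1.68$. If $S\epsilon n\le1/8$, the right side is at most $1/16+1/2+1<1.68$. Thus $S\epsilon n>1/8$, and $n\le3/|\theta|$ finishes the proof.
\end{proof}

\begin{lemma}[Drift after Averaging]\label{lem:drift}
Let $B=\frac1{16S}\sum_{m=0}^{16S-1}Q^m$ and $r=\lceil2\log_2T\rceil+4$. There is an absolute constant $c\ge1$ such that, for all integers $0\le k<T$,
\[
\|B^rQ^k(Q-I)\|\le\frac{cSr}{k+1}.
\]
\end{lemma}
\begin{proof}
Set $\delta=(r-1)/(k+r)$ and $W=96S\delta\le96Sr/(k+1)$. If $W>1$, the trivial bound $2$ suffices. Assume $W\le1$.

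\emph{Step 1: high frequencies are damped.} Let $R_\theta=\delta\sum_{m\ge0}(1-\delta)^me^{-\mathrm im\theta}Q^m$, so that $\|R_\theta\|\le1$. We claim that
\begin{equation}\label{eq:half}
\|BR_\theta\|\le1/2\qquad\text{for }W\le|\theta|\le\pi.
\end{equation}
Take $\|g\|_\infty\le1$ and $f=R_\theta g\ne0$. From $f=\delta g+(1-\delta)e^{-\mathrm i\theta}Qf$ we get $\|Qf-e^{\mathrm i\theta}f\|_\infty\le2\delta$. If $|\theta|\le1/S$, Lemma~\ref{lem:eig} applied to $f/\|f\|_\infty$ gives $\|Bf\|_\infty\le\|f\|_\infty\le48S\delta/|\theta|\le1/2$. If $|\theta|>1/S$, use $\|Q^mf-e^{\mathrm im\theta}f\|_\infty\le2\delta m$ and $|\sum_{m<16S}e^{\mathrm im\theta}|\le\pi/|\theta|$. These give
\[
\|Bf\|_\infty\le\frac{\pi}{16S|\theta|}+16S\delta\le\frac\pi{16}+\frac16<\frac12.
\]

\emph{Step 2: a window that is flat at $k$.} Let $w_m=\binom{m+r-1}{m}\delta^r(1-\delta)^m$ be the negative binomial weights. Define $C_m=w_mB^rQ^m$ for $m\ge0$ and $C_m=0$ for $m<0$. Then
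\[
\sum_mC_me^{-\mathrm im\theta}=(BR_\theta)^r.
\]
The ratio $w_{m+1}/w_m=(1-\delta)(m+r)/(m+1)$ is decreasing in $m$ and equals $1$ at $m=k$. Hence $w_k=w_{k+1}=\max_mw_m$. The distribution $w$ has mean $r(k+1)/(r-1)\le2(k+1)$. By Markov's inequality its first $4(k+1)$ values carry mass at least $1/2$, so $w_k\ge1/(8(k+1))$.

\emph{Step 3: a Bernstein-type inequality.} Let $\Psi(v)=(\cos v-\cos2v)/(\pi v^2)$ be the de la Vall\'ee Poussin kernel, and let $\psi_m=W\Psi(Wm)$. These are the Fourier coefficients of the trapezoid that equals $1$ on $|\theta|\le W$ and vanishes on $2W\le|\theta|\le\pi$. Fourier inversion and \eqref{eq:half} give $\|C_m-(\psi*C)_m\|\le2^{-r}$ for every $m$.

Moreover, $\sum_m|\psi_{m+1}-\psi_m|\le c_0W$, where $c_0=\int_{\mathbb R}|\Psi'|<\infty$. Since $\|C_m\|\le w_k$ for all $m$,
\[
w_k\|B^rQ^k(Q-I)\|=\|C_{k+1}-C_k\|\le c_0Ww_k+2^{1-r}.
\]
Divide by $w_k$ and note that $16(k+1)2^{-r}\le1/(k+1)$.
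\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
\begin{proof}
Let $P$ be the state transition matrix of $\pi$ and let $\xi^t=\xi^1P^{t-1}$ be its state distribution. Then $\mu_\pi^t(s,a)=\xi^t(s)\pi(a\mid s)$.

Take $c$ and $r$ from Lemma~\ref{lem:drift}. Call epoch $j$ \emph{late} if $(j-1)H\ge2cSr/\varepsilon$, which implies $j\ge3$. In all other epochs, let $u_j$ be one fixed member of $\mK(\PP)$. Those epochs contribute $O(Sr/\varepsilon+H)=\Otil(S/\varepsilon)$ to the approximation error and at most $2$ to the path length.

\emph{Construction.} Fix a late epoch $j$ and put $\epsilon_j=2cSr/(j-1)\le H\varepsilon$. Let $n=n(j)$ be the largest of $H,2H,4H,\dots$ that is at most $(j-1)H/2$. Then $n>(j-1)H/4$.

Split $\xi^{n+1}=\sum_p\nu_p$ by Lemma~\ref{lem:split}, using the same split for all epochs with the same $n$. Let $\lambda_p=\|\nu_p\|_1$, so that $\sum_p\lambda_p=1$. Let $B_p$ be the matrix $B$ of Lemma~\ref{lem:drift} for $Q=P^p$, and define
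\[
v_p^t=\nu_pB_p^rP^{t-n-1}\qquad(t>n).
\]
These vectors are nonnegative, have mass $\lambda_p$, and satisfy $v_p^{t+1}=v_p^tP$.

The matrix $B_p^r$ is a convex combination of the powers $P^{pm}$ with $m\le16Sr$. Thus
\begin{equation}\label{eq:close}
\Big\|\sum_pv_p^t-\xi^t\Big\|_1\le16Sr\sum_p\|\nu_p(P^p-I)\|_1\le256Sr\sqrt{\frac{S\ln S}{(j-1)H}}.
\end{equation}
For $t_j\le t\le T$, the integer $k=\lfloor(t-n-1)/p\rfloor$ satisfies $(j-1)H/(2p)\le k+1\le T$. Lemma~\ref{lem:drift} therefore gives
\begin{equation}\label{eq:slow}
\|v_p^{t+p}-v_p^t\|_1\le\lambda_p\,\frac{p\,\epsilon_j}{H}.
\end{equation}
We obtain $u_j$ by freezing the first period of each component:
\[
u_j(p,t\bmod p,s,a,s')=\frac1p\,v_p^t(s)\,\pi(a\mid s)\,\PP(s'\mid s,a),\qquad t_j\le t<t_j+p.
\]

\emph{Feasibility.} Each phase of period $p$ has mass $\lambda_p/p$, so $u_j$ is a flow. Conservation can fail only where a period wraps around. By \eqref{eq:slow},
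\[
\mathrm{def}(u_j)=\sum_p\frac1p\|v_p^{t_j+p}-v_p^{t_j}\|_1\le\frac{\epsilon_j}H\le\varepsilon.
\]

\emph{Approximation error.} Each $t\in\mT_j$ lies at most $H/p$ periods after the frozen time with the same phase. By \eqref{eq:slow}, $\|u_j^t-\mu_\pi^t\|_1$ is at most $\epsilon_j$ plus the right side of \eqref{eq:close}. The sum over all steps of late epochs is $\Otil(SH+S^{3/2}\sqrt T)$, and $H\le1/\varepsilon$.

\emph{Path length.} Suppose $n(j+1)=n(j)$. The frozen times of any given phase in epochs $j$ and $j+1$ are at most $2H/p$ periods apart. By \eqref{eq:slow}, $\|u_{j+1}-u_j\|_1\le2\epsilon_j$, and these terms sum to $O(Sr\log T)$. The value of $n(j)$ changes at most $\log_2T$ times, and each change costs at most $2$.
\end{proof}

\section{Analysis of the Bandit Algorithms (Theorems~\ref{thm:known} and~\ref{thm:unknown})}\label{app:bandit}
We treat both cases together, with $S\le H\le T$ and $\varepsilon=1/H$.

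\subsection{Regret Decomposition}
Let $\pi$ be the best policy in hindsight and take $u_1,\dots,u_J$ from Lemma~\ref{lem:main}. These objects are deterministic because the adversary is oblivious. The steps after epoch $J$ cost at most $H$, so
\begin{align*}
\mathcal R_T\le H&+\underbrace{\E\sum_{j,t}(1-I^t)}_{\textsc{Switch}}
+\underbrace{\E\sum_{j,t}\big(I^t\ell^t(s^t,a^t)-\ip{x_j^t,\hl^t}\big)}_{\textsc{Bias1}}
+\underbrace{\E\sum_j\ip{x_j-u_j,g_j}}_{\textsc{EstReg}}\\
&+\underbrace{\E\sum_{j,t}\ip{u_j^t,\hl^t-\ell^t}}_{\textsc{Bias2}}
+\underbrace{\sum_{j,t}\ip{u_j^t-\mu_\pi^t,\ell^t}}_{\textsc{Approx}}.
\end{align*}
Lemma~\ref{lem:main} gives $\textsc{Approx}=\Otil(SH+S^{3/2}\sqrt T)=\Otil(S\sqrt{HT})$.

\subsection{Bounding the Transition Error}
Let $\mathcal E$ be the event that $\PP\in\mP_t$ for all $t\le T$. Then $\Pr\{\neg\mathcal E\}\le1/T$. Indeed, the relative entropy between Bernoulli laws with means $q'$ and $q$ is at least $(\sqrt{q'}-\sqrt q)^2$. By Chernoff's bound, \eqref{eq:conf} fails for $\PP$, for a given $(s,a,s')$ and sample size, with probability at most $2e^{-\iota}$. A union bound covers all $S^2AT$ choices.

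We compare the real process with an \emph{imagined} process on each epoch and on each attempt.
\begin{itemize}
\item In the imagined epoch $j$, the next state at each attached step is drawn from $x_p^t(\cdot\mid s^t,a^t)$, where $x=x_j$, instead of from $\PP$. Everything else is unchanged.

In this process, each variable of the guide has its prescribed conditional law given all variables drawn before it. This holds whether it is simulated or supplied by an attached step, because the guide is never drawn ahead of an attached agent. Hence \eqref{eq:guide} holds in the imagined epoch.
\item In an imagined attempt, the agent's next states are drawn from the optimistic laws chosen by its dynamic program.
\end{itemize}
For an epoch or attempt $U$, condition on the past at its start. For an attempt, this includes any part of the guide drawn in advance. Let $\zeta_U$ be the squared Hellinger distance between the real and imagined laws of all variables drawn during $U$. For epoch $j$ we write $\zeta_j$.

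\begin{lemma}\label{lem:budget}
The expected sum of $\zeta_U$ over epochs is at most $Z$, and so is the expected sum over attempts. Here $Z=0$ for a known transition, and otherwise $Z=176S^2A\iota\log_2(T+1)+2$.
\end{lemma}
\begin{proof}
For a known transition the two processes coincide. Otherwise, suppose $U$ starts at time $t$ and $\PP\in\mP_t$. The two processes differ only in the agent's next-state laws. At a pair $(s,a)$, both laws lie in $\mP_t(s,a)$, so half their squared Hellinger distance is at most $2S\iota/\max\{1,N_t(s,a)\}$. Let $n_U(s,a)$ count the plays of $(s,a)$ during $U$. Lemma~\ref{lem:chain} gives
\[
\zeta_U\le88S\iota\;\E\Big[\sum_{s,a}\min\Big\{1,\frac{n_U(s,a)}{\max\{1,N_t(s,a)\}}\Big\}\;\Big|\;\text{past}\Big],
\]
where the expectation is under the real process.

We have $\min\{1,n/\max\{1,N\}\}\le2\log_2\frac{N+n+1}{N+1}$. Over disjoint time intervals, these terms sum to at most $2\log_2(T+1)$ for each pair $(s,a)$. Finally, there are at most $T$ intervals, so those with $\PP\notin\mP_t$ contribute at most $2T\Pr\{\neg\mathcal E\}\le2$.
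\end{proof}

\subsection{Bounding the \textsc{Switch} Term}
The first case of the next lemma is the argument of \citet{ct}.
\begin{lemma}\label{lem:attempt}
For every attempt, given its past, some strategy succeeds with probability at least $\rho$ when the agent moves according to $\PP$.
\end{lemma}
\begin{proof}
By Markov's inequality, any state can be reached from any other within $d$ steps with probability at least $1/2$. Let the attempt start at time $t$. The strategy first heads for $s^*$ and waits there. It is at $s^*$ at time $t+d$ with probability at least $1/2$.

Suppose $d\le S$, and let $y=y^{t+L}$. If $y=s^*$, keep waiting. Otherwise, for some $l\in[d]$, the fastest policy from $s^*$ first reaches $y$ after exactly $l$ steps with probability at least $1/(2d)$. Leaving $s^*$ at time $t+L-l$ gives overall success probability at least $1/(4d)\ge\rho$.

Suppose $d>S$, and let $\mathcal W=\{t+2d+1,\dots,t+3d\}$. Given the past, some state $y$ has $\sum_{\tau\in\mathcal W}\Pr\{y^\tau=y\}\ge d/S$. Leave $s^*$ for $y$ at time $t+d+m$, with $m$ uniform on $[2d]$. For each $\tau\in\mathcal W$ and each travel time in $\{0,\dots,d\}$, exactly one value of $m$ gives arrival at time $\tau$. So the trip ends at time $\tau$ with probability at least $\frac12\cdot\frac12\cdot\frac1{2d}$. These events are disjoint and independent of the guide. The success probability is therefore at least $\frac1{8d}\cdot\frac dS=\rho$.
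\end{proof}

\begin{lemma}\label{lem:switch}
$\textsc{Switch}=O(\Delta J+(H+\Delta)Z)$.
\end{lemma}
\begin{proof}
Let $\kappa=H/\Delta$, and let $G_j$ be the minimum of $\kappa$ and the number of jumps in epoch $j$. By \eqref{eq:guide} and \eqref{eq:change}, $\E_jG_j\le2+2\kappa\zeta_j$. Hence $G=\sum_jG_j$ satisfies $\E G\le2J+2\kappa Z$.

Call an attempt \emph{counted} if at most $\kappa$ jumps of its epoch precede its starting time. This is determined when the attempt starts. Let $n$ be the number of counted attempts and $n^+$ the number of those that succeed. Two successes within an epoch are separated by a jump, so $n^+\le J+G$.

If $\PP\in\mP_t$ when an attempt $U$ starts, then its imagined success probability is at least $\rho$, by optimism and Lemma~\ref{lem:attempt}. By \eqref{eq:change}, its real conditional success probability $\sigma_U$ satisfies $\rho\le2\sigma_U+2\zeta_U$. Summing over counted attempts,
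\[
\rho\,\E n\le2\E n^++2Z+T\Pr\{\neg\mathcal E\}\le2J+2\E G+2Z+1.
\]

Counted attempts take at most $Ln$ steps, and there are at most $LJ$ idle steps. An epoch containing an uncounted attempt has $G_j=\kappa$, so its entire length equals $\Delta G_j$. Thus $\textsc{Switch}\le L\,\E n+LJ+\Delta\,\E G$. The claim follows from $L/\rho=\Delta$ and $\Delta\kappa=H$.
\end{proof}

\subsection{Bounding the \textsc{Bias} Terms}
Set $\beta=0$ for a known transition and $\beta=HZ/\gamma$ otherwise.
\begin{lemma}\label{lem:bias}
We have $\E\sum_{j,t}\|\hl^t\|_1\le SAT+\beta$. Moreover, $\textsc{Bias1}\le\gamma(SAT+\beta)$ and $\textsc{Bias2}\le\beta$.
\end{lemma}
\begin{proof}
Fix $t\in\mT_j$ and condition on the past at the start of epoch $j$. Let $m(s,a)$ and $m'(s,a)$ be the real and imagined probabilities of the event $\{I^t=1,(s^t,a^t)=(s,a)\}$. On this event $(y^t,b^t)=(s,a)$, so $m'\le x_j^t$ by \eqref{eq:guide}. Also,
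\[
\E_j\hl^t=\frac{m\,\ell^t}{x_j^t+\gamma}.
\]
For a known transition $m=m'$, and so $\E_j\hl^t\le\ell^t$.

Otherwise let $e=(\sqrt m-\sqrt{m'})^2$. The events above are disjoint, so $\|e\|_1\le\zeta_j$. Cauchy--Schwarz gives
\[
m\le(\sqrt{m'}+\sqrt e)^2\le(m'+\gamma)(1+e/\gamma),
\]
and hence $\E_j\hl^t\le\ell^t+e/\gamma$.

In both cases, Lemma~\ref{lem:budget} yields $\E\sum_{j,t}\|(\E_j\hl^t-\ell^t)_+\|_1\le\beta$. This proves the first claim, and also the third because $u_j$ is deterministic. The second follows from the identity $I^t\ell^t(s^t,a^t)-\ip{x_j^t,\hl^t}=\gamma\|\hl^t\|_1$.
\end{proof}

\subsection{Bounding the \textsc{EstReg} Term}
\begin{lemma}\label{lem:omd}
On $\mathcal E$, for any nonnegative vectors $\hl^t$,
\[
\sum_j\ip{x_j-u_j,g_j}\le\Otil(S/\eta)+\eta H\sum_{j,t}\ip{x_j^t,(\hl^t)^2}.
\]
For the estimators \eqref{eq:est}, it follows that $\textsc{EstReg}\le\Otil(S/\eta)+\eta H(SAT+\beta)+1$.
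\end{lemma}
\begin{proof}
We use the Pythagorean inequality of \citet{csiszar}: if $x^\circ$ minimizes $\KL(\cdot\|w)$ over a closed convex set of distributions, then $\KL(u\|x^\circ)\le\KL(u\|w)$ for every $u$ in that set.

On $\mathcal E$ we have $u_j\in\mK(\mP_{t_j})$. Taking $w=\tx_j/\|\tx_j\|_1$ gives
\[
\ip{u_j,\ln(1/x_j^\circ)}\le\Phi_j:=\ip{u_j,\ln(1/\tx_j)}+\ln\|\tx_j\|_1.
\]
Since $g_j\ge0$ and $x_j+\alpha\ge x_j^\circ$, we have $\tx_{j+1}\ge x_j^\circ e^{-\eta g_j}$. The entries of $\tx_{j+1}$ lie in $[\alpha,1/\alpha]$. Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$,
\begin{equation}\label{eq:norm}
\ln\|\tx_{j+1}\|_1\le-\eta\ip{x_j,g_j}+\frac{\eta^2}2\ip{x_j,g_j^2}+\frac1T.
\end{equation}
With the convention $u_{J+1}=u_J$, these facts give
\[
\Phi_{j+1}\le\Phi_j-\eta\ip{x_j-u_j,g_j}+\frac{\eta^2}2\ip{x_j,g_j^2}+\frac1T+\|u_{j+1}-u_j\|_1\ln\frac1\alpha.
\]
Each phase of period $p$ occurs at most $2H/p$ times in an epoch. By Cauchy--Schwarz, $\ip{x_j,g_j^2}\le2H\sum_{t\in\mT_j}\ip{x_j^t,(\hl^t)^2}$. Now sum over $j$, and use $\Phi_1=\ln|\mX|$, $\Phi_{J+1}\ge0$ and the path length bound of Lemma~\ref{lem:main}. This proves the first claim.

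For the second, $x_j^t\hl^t\le1$ entrywise, so $\ip{x_j^t,(\hl^t)^2}\le\|\hl^t\|_1$ and Lemma~\ref{lem:bias} applies. Since $\sum_j\ip{x_j,g_j}\le T$ always holds, the event $\neg\mathcal E$ contributes at most $1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}}
\begin{proof}
The algorithm solves at most $T$ convex programs and $T$ dynamic programs. Each has size $\mathrm{poly}(S,A,T)$, because attempts occur only if $L\le T$. This gives the running time.

With $\eta=1/\sqrt{AHT}$ and $H\le T$ we have $\eta H\le1$. If also $\gamma\le1$, the decomposition and Lemmas~\ref{lem:switch}--\ref{lem:omd} give
\begin{equation}\label{eq:final}
\mathcal R_T=\Otil\Big(\frac{\Delta T}H+S\sqrt{AHT}+\gamma SAT+\beta+(H+\Delta)Z\Big).
\end{equation}

\emph{Known transition.} We may assume $T\ge\Delta S^2A$, since otherwise the claimed bound exceeds $T$. Then $H\le T$ and $\gamma=\beta=Z=0$. Substituting $H$ into \eqref{eq:final} proves Theorem~\ref{thm:known}.

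\emph{Unknown transition.} Likewise assume $T\ge\Delta S^3A^2$. Then $SH\le T$, so $\gamma\le1$ and $HZ\le\beta$. Since $Z=\Otil(S^2A)$ and $\gamma=\sqrt{SH/T}$, the bound \eqref{eq:final} becomes
\[
\mathcal R_T=\Otil\Big(\frac{\Delta T}H+S^{3/2}A\sqrt{HT}+\Delta S^2A\Big).
\]
The last term is at most $(\Delta S^3A^2)^{1/3}T^{2/3}$. Substituting $H$ proves Theorem~\ref{thm:unknown}.
\end{proof}

\section{Analysis of the Full-Information Algorithm (Theorem~\ref{thm:full})}\label{app:full}
\begin{proof}
The running time is bounded as before. We may assume $T\ge\Delta S^2$, so that $H\le T$ and $\varepsilon\le1/H$.

The flows $x_j$ are now deterministic, and the guide satisfies $(y^t,b^t)\sim x_j^t$ for all $t\in\mT_j$. The agent's loss at time $t$ is at most $\ell^t(y^t,b^t)+1-I^t$. Lemmas~\ref{lem:main} and~\ref{lem:omd} therefore give
\[
\mathcal R_T\le\textsc{Switch}+\Otil\Big(H+\frac S\eta+\eta HT+\frac S\varepsilon+S^{3/2}\sqrt T\Big)=\textsc{Switch}+\Otil\big(S\sqrt{(\Delta+S)T}\big).
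\]

To bound \textsc{Switch}, apply the Pythagorean inequality with $u=x_j$. Using $\tx_{j+1}\ge x_je^{-\eta g_j}$, then \eqref{eq:norm} and $g_j\le2H$,
\[
\KL(x_j\|x_{j+1}^\circ)\le\eta\ip{x_j,g_j}+\ln\|\tx_{j+1}\|_1\le2\eta^2H^2+\frac1T\le3\eta^2H^2.
\]
Pinsker's inequality and $\|x_{j+1}-x_{j+1}^\circ\|_1\le1/T$ give $\|x_{j+1}-x_j\|_1\le4\eta H$. A jump between epochs has probability at most $S\|x_{j+1}-x_j\|_1$. Together with \eqref{eq:guide}, the expected total number of jumps is at most $\varepsilon T+4S\eta T$.

The number of successful attempts exceeds the number of jumps by at most one. Each attempt succeeds with conditional probability at least $\rho$ (Lemma~\ref{lem:attempt}), so the expected number of attempts is $O((1+S\eta T)/\rho)$. Since $H>L$, every idle stretch before the last epoch is immediately followed by an attempt. Hence $\textsc{Switch}=O(\Delta(1+S\eta T))=O(S\sqrt{\Delta T})$.
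\end{proof}

\section{Auxiliary Results}
\subsection{A Truncated Hellinger Chain Rule}
\begin{lemma}\label{lem:chain}
Let $P$ and $P'$ be laws of a sequence $\omega_1,\dots,\omega_n$ of finite-valued variables, each specified by its conditional laws. Let $h_k$ be half the squared Hellinger distance between the two conditional laws of $\omega_k$ given $\omega_{<k}$, and let $V=\sum_kh_k$. Then $\Hel^2(P,P')\le44\,\E_P\min\{1,V\}$.
\end{lemma}
\begin{proof}
Work under $P$, and put $Y_k=\prod_{i\le k}\sqrt{P'(\omega_i\mid\omega_{<i})/P(\omega_i\mid\omega_{<i})}$. Then $\E[Y_k\mid\omega_{<k}]=(1-h_k)Y_{k-1}$, the process $Y_k^2$ is a supermartingale, and $\Hel^2(P,P')=2(1-\E Y_n)$.

Let $\tau$ be the first $k$ with $Y_k>2$ or $h_1+\dots+h_k\ge1$, and let $\tau=n$ if there is none. Since each $h_k\le1$,
\[
e:=1-\E Y_\tau=\E\sum_{k\le\tau}h_kY_{k-1}\le4\,\E\min\{1,V\}.
\]
Also $\E(Y_\tau-1)^2\le2e$, because $\E Y_\tau^2\le1$.

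Suppose $\tau<n$. Either $Y_\tau>2$, in which case $Y_\tau\le2(Y_\tau-1)^2$, or else $Y_\tau\le2$ and $V\ge1$. Therefore
\[
1-\E Y_n\le e+\E\big[Y_\tau\mathbf 1[\tau<n]\big]\le5e+2\Pr\{V\ge1\}\le22\,\E\min\{1,V\}.\qedhere
\]
\end{proof}

\subsection{Communication Alone Is Not Enough}
\begin{proposition}\label{prop:nec}
For every $T$ divisible by $10$, there is an MDP with $S=A=2$ and $D=1$ on which every algorithm has $\mathcal R_T\ge T/100$ for some loss sequence. This holds even with a known transition and full information.
\end{proposition}
\begin{proof}
The states are $0$ and $1$, and $s^1=0$. Action $0$ always changes the state. Action $1$ changes it except with probability $1/T$. Call $(s^t+t-1)\bmod2$ the phase. The losses vanish during the first $0.9T$ steps. Afterwards, the loss is $1$ if the phase differs from a fair random bit $b$, and $0$ otherwise.

The agent's phase at time $0.9T+1$ is independent of $b$. With conditional probability at least $0.9$ it never changes again. The agent's expected loss is thus at least $0.045T$.

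If $b=0$, always playing action $0$ has loss $0$. If $b=1$, always playing action $1$ has expected loss $\frac12(1+(1-2/T)^{t-1})\le\frac12(1+e^{-1.8})<0.6$ at each time $t>0.9T$. Averaged over $b$, the comparator's loss is at most $0.03T$. So for one value of $b$ the regret is at least $0.015T$.
\end{proof}

\end{document}
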